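\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}

\begin{document}

\title{Affine Rankings Are Necessary for Guaranteed Pure Equilibria in Spatial Congestion Games with Three or More Channels and Payoffs Strictly Decreasing to Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a spatial congestion game (SCG), users on an undirected interference graph each select one channel, and a user's payoff depends on how many of its neighbors select the same one. A pure Nash equilibrium (NE) is known to exist on every graph when there are two channels, when the channels are identical, or when costs are linear. We ask which other payoff functions carry this guarantee. We consider three or more channels and payoffs that decrease strictly to zero, and we allow any set of user types, including a single type. We prove that an NE is guaranteed on all graphs only if every user ranks the channels by an affine index $a_rn+b_r$, apart from how it ranks equal index values. Here $n$ is the number of neighbors on channel $r$, and the slopes $a_r>0$ are shared by all users. Conversely, such an index gives the finite improvement property (FIP) if equal index values give equal payoffs, or if the slopes are linearly independent over the rationals. In the remaining case, which we do not classify, examples show that tie-breaking can decide the answer. For weighted graphs and continuous payoffs of the same kind, no such case remains and the characterization is exact.
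\end{abstract}

\section{Introduction}\label{sec-intro}

In this paper, we ask which payoff functions guarantee that selfish channel selection has a stable outcome, wherever the users are located. Our model is the \emph{spatial congestion game} (SCG) of Ahmad, Tekin, Liu, Southwell and Huang \cite{Ahmad2010}, which grew out of \cite{Liu2009}. Users are the nodes of an undirected graph. Each picks one channel, and only its neighbors on that channel reduce its payoff.

A system designer has some control over the payoffs, through the channel plan and the access technology, and usually has little control over the graph. It is therefore useful to know the payoffs for which a pure Nash equilibrium (NE) exists on \emph{every} graph. Two such cases were found in \cite{Ahmad2010}: games with two channels, and games in which each user regards all channels as identical. Linear costs give a third \cite{Bilo2011}. On the negative side, there is a game with three channels and user-specific payoffs that has no NE \cite{Tekin2012}. That example shows that some payoffs fail, but it does not tell us whether a given set of payoffs does.

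We show that, for payoffs decreasing strictly to zero, the known positive cases are close to the only ones. A \emph{type} is a list of payoff functions, one per channel, and a \emph{catalogue} is any nonempty set of types. For \emph{at least three channels} and payoffs that \emph{decrease strictly to zero}, we obtain the following.

\begin{enumerate}
\item If a catalogue guarantees an NE on all graphs, then it has an \emph{affine index} $a_rn+b_r$, where $n$ is the load on channel $r$: no user strictly prefers an option with a larger index. The intercepts may depend on the type, but the slopes may not (Theorem~\ref{thm:main}). This is our main result.
\item An affine index gives the finite improvement property (FIP) if equal index values give equal payoffs, or if the slopes are linearly independent over $\mathbb{Q}$ (Theorems~\ref{thm:exact} and~\ref{thm:generic}). Otherwise the ranking of equal index values can matter, and we give an example in each direction.
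\item For weighted graphs, an extension proposed in \cite{Ahmad2010}, and continuous payoffs, three properties are equivalent: an NE always exists, the FIP always holds, and every type's payoff is a function of an affine index with shared slopes (Theorem~\ref{thm:weighted}).
\end{enumerate}

The first result applies to a single type, so it also gives games without an NE in which all users have the same strictly decreasing payoffs. We know of no earlier such example on an undirected graph.

Necessity theorems of this kind are known for other models, including weighted congestion games \cite{HK2012}, player-specific congestion games \cite{GK2013}, cost sharing games \cite{GMW2014} and resource graph games \cite{HKM2021}. We take the form of our question from those papers. Their counterexamples are free to introduce resources and to prescribe strategy sets. Here the channels are fixed, every user may use any one of them, and all edges have unit weight. With a single type, the graph is the only thing we can choose.

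Our constructions borrow several general ideas. Controlling a node through stronger couplings, and biasing a node that is otherwise indifferent, are familiar from local max-cut reductions \cite{SY1991,Fotakis2020}. The pigeonhole argument of Lemma~\ref{lem:anchor} follows the pattern of Tutte's graphs of large chromatic number \cite{Descartes1954}. The step from cycle inequalities to intercepts is the usual cyclic monotonicity argument \cite{Rochet1987}.

Section~\ref{sec-review} recalls earlier results, and Section~\ref{sec-problem} states the problem. Section~\ref{sec-fip} gives sufficient conditions for the FIP, and Section~\ref{sec-ne} proves the necessary condition. Sections~\ref{sec-discussion} and~\ref{sec-conclusion} discuss the results and conclude. The longest construction and the counterexamples are in the Appendix.

\section{A Review of Congestion Games on Graphs}\label{sec-review}

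An \emph{improvement step} is a change of strategy by one user that strictly raises its payoff. A profile with no improvement step is an NE; all equilibria in this paper are pure. A finite game has the FIP if no sequence of improvement steps returns to its starting profile. The FIP implies that an NE exists.

On a complete graph, an SCG with common payoffs is a classical congestion game and has the FIP \cite{Rosenthal1973}. With user-specific non-increasing payoffs it still has an NE, although the FIP may fail \cite{Milchtaich1996}. For non-increasing payoffs, it is shown in \cite{Ahmad2010} that an NE exists on trees and cycles, and on regular bipartite graphs when all users have the same payoffs.

On arbitrary undirected graphs, again with non-increasing payoffs, the FIP holds with two channels \cite[Theorem~1]{Ahmad2010} and with channels that are identical for each user \cite[Theorem~2]{Ahmad2010}. Both results were extended to symmetric edge weights, for strictly decreasing payoffs, in \cite{Southwell2012}. Linear costs admit a potential function \cite{Bilo2011}. With three channels, improvement steps can cycle even under common payoffs \cite{Liu2009,Ahmad2010}. Such a cycle does not rule out an NE elsewhere in the game, and ruling out every profile is the main difficulty below.

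\section{Problem Formulation}\label{sec-problem}

The channels are $\mathcal{R}=\{1,\dots,R\}$, and $R\ge3$ throughout.

\begin{definition}[Types and catalogues]
A \emph{type} is a tuple $g=(g_r)_{r\in\mathcal{R}}$ of strictly decreasing functions $g_r:\{0,1,2,\dots\}\to(0,\infty)$ that tend to $0$. A \emph{catalogue} $\mathcal{T}$ is a nonempty set of types, finite or infinite.
\end{definition}

Payoffs on different channels may coincide. Only the order of the payoffs matters, so the definition also covers costs that increase strictly to infinity.

An \emph{SCG over $\mathcal{T}$} consists of a finite simple undirected graph and a type $g^i\in\mathcal{T}$ for each node $i$. In a profile $\boldsymbol{\sigma}$, each user $i$ picks a channel $\sigma_i\in\mathcal{R}$. Its \emph{load} $n^i_r$ on channel $r$ is the number of its neighbors on $r$, and its payoff is $g^i_{\sigma_i}(n^i_{\sigma_i})$. Unlike \cite{Ahmad2010}, we do not count the user itself. We say that $\mathcal{T}$ \emph{guarantees} an NE, or the FIP, if every SCG over $\mathcal{T}$ has it.

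\begin{definition}[Affine index]
An \emph{affine index} for $\mathcal{T}$ consists of slopes $a_1,\dots,a_R>0$ and, for each $g\in\mathcal{T}$, real intercepts $b^g_1,\dots,b^g_R$ such that, for all $g,r,s,m,n$,
\begin{equation}\label{eq:index}
g_s(n)>g_r(m)\ \Longrightarrow\ a_sn+b^g_s\le a_rm+b^g_r .
\end{equation}
The index is \emph{exact} if (\ref{eq:index}) holds with strict inequality on the right.
\end{definition}

An index is exact precisely when $g_r(n)=f^g(a_rn+b^g_r)$ for non-increasing functions $f^g$ on the sets of index values. Identical channels are the case $a_r=1$, $b_r^g=0$.

For a type $g$ and $\lambda>0$, let $N_r(\lambda)$ be the number of loads $n$ with $g_r(n)\ge\lambda$. Thus
\begin{equation}\label{eq:cut}
g_r(n)\ge\lambda\iff n<N_r(\lambda),
\end{equation}
and $N_r(\lambda)\to\infty$ as $\lambda\to0$. We also fix an integer $n^*=n^*(g)$ with $g_s(n^*)<g_r(0)$ for all $r,s$.

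If an affine index exists, we can apply (\ref{eq:index}) to $g_s(N_s-1)>g_r(N_r)$, and again with $r$ and $s$ exchanged. This gives
\begin{equation}\label{eq:slopes}
\frac{a_r}{a_s}=\lim_{\lambda\to0}\frac{N_s(\lambda)}{N_r(\lambda)} .
\end{equation}
Any one type therefore determines the slopes up to a common factor.

\begin{definition}[Circuits]
A \emph{circuit} of a type $g$ consists of $k\ge2$ distinct channels $c_1,\dots,c_k$ and loads $m_j,n_j\ge0$ such that
\[
g_{c_{j+1}}(n_{j+1})>g_{c_j}(m_j)\quad\text{for all } j \text{ modulo } k .
\]
Its \emph{gain} with respect to slopes $a$ is $\sum_j a_{c_j}(n_j-m_j)$.
\end{definition}

A circuit describes a user that enters channel $c_j$ at load $n_j$ and leaves it at load $m_j$, improving each time it moves.

\section{Existence of the Finite Improvement Property}\label{sec-fip}

Given an affine index, define
\begin{equation}\label{eq:potential}
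\Phi(\boldsymbol{\sigma})=\sum_{\text{edges }ij:\ \sigma_i=\sigma_j}a_{\sigma_i}+\sum_i b^{g^i}_{\sigma_i}.
\end{equation}
This is the standard potential for linear costs \cite{Bilo2011}, with user-specific constants added as in \cite{Mavronicolas2007}. Suppose a user of type $g$ leaves channel $r$ at load $m$ for channel $s$ at load $n$. Then $\Phi$ changes by $(a_sn+b^g_s)-(a_rm+b^g_r)$. By (\ref{eq:index}), no improvement step increases $\Phi$.

\subsection{The Finite Improvement Property for an Exact Index}

The first sufficient condition is the known potential argument, stated for rankings.

\begin{theorem}\label{thm:exact}
A catalogue with an exact affine index guarantees the FIP.
\end{theorem}

\begin{proof}
Every improvement step strictly decreases $\Phi$.
\end{proof}

\subsection{The Finite Improvement Property for Independent Slopes}

\begin{theorem}\label{thm:generic}
A catalogue with an affine index whose slopes are linearly independent over $\mathbb{Q}$ guarantees the FIP.
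\end{theorem}

\begin{proof}
Suppose a sequence of improvement steps returns to its start. Then $\Phi$ is constant along it, so each step is between equal index values. The steps of any one moving user form a closed walk on $\mathcal{R}$. This walk contains a directed cycle, which is a circuit.

Sum the index equalities over this circuit. The intercepts cancel, leaving $\sum_ja_{c_j}(n_j-m_j)=0$. Independence gives $n_j=m_j$ for all $j$. But then $g_{c_j}(m_j)$ increases strictly all the way around a cycle, which is impossible.
\end{proof}

\section{Existence of a Pure Strategy Nash Equilibrium}\label{sec-ne}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $R\ge3$, and let $\mathcal{T}$ be any catalogue of types whose payoffs decrease strictly to zero. If every SCG over $\mathcal{T}$ has an NE, then $\mathcal{T}$ has an affine index.
\end{theorem}

We first show that a counterexample may use fixed background interference. One construction then produces the slopes, and a second produces the intercepts.

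\subsection{Background Loads and Channel Lists}

In an \emph{extended game} over $\mathcal{T}$, each user has a nonempty \emph{list} of channels from which it must choose. It also has a nonnegative integer \emph{background} on each channel, which is added to its load.

\begin{lemma}\label{lem:anchor}
If some extended game over $\mathcal{T}$ has no NE, then some SCG over $\mathcal{T}$ has no NE.
\end{lemma}

\begin{proof}
We first remove the lists. For each user, raise the background on each unlisted channel until that channel is worse than a listed one in every profile. This is possible because payoffs are positive and tend to zero. The resulting game $\Gamma$ has backgrounds, full lists and no NE.

Fix $g\in\mathcal{T}$ and integers $K_1\ge\dots\ge K_R\ge1$, with $K_R$ at least the largest background in $\Gamma$. We create independent sets of users of type $g$ on $R$ levels. Level $1$ is a set $V_\emptyset$ of $RK_1$ users. Call $(A_1,\dots,A_j)$ a \emph{branch} if each $A_i$ is a subset of $V_{A_1\cdots A_{i-1}}$ of size $K_i$. For each branch with $j<R$, create a set $V_{A_1\cdots A_j}$ of $RK_{j+1}$ users on level $j+1$, and join it completely to $A_1\cup\dots\cup A_j$.

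For each branch of length $R$ and each permutation $\pi$ of $\mathcal{R}$, add a copy of $\Gamma$ without backgrounds. Join each user of this copy to as many members of $A_i$ as its background on channel $\pi(i)$ in $\Gamma$.

The number of neighbors that a user on level $j$ has in later levels and in copies of $\Gamma$ is at most some $D_j$ that does not depend on $K_1,\dots,K_{j-1}$. We can therefore choose $K_{R-1},\dots,K_1$, in this order, so that
\[
\max_r g_r(K_{j-1})<\min_r g_r(D_j),\qquad 2\le j\le R .
\]

Suppose the resulting SCG has an NE. We find a branch whose sets each use a single channel, all different. Assume $A_1,\dots,A_{j-1}$ have been found. A member of $V_{A_1\cdots A_{j-1}}$ has load at least $K_{j-1}$ on each of their channels, and at most $D_j$ on every other channel. Since $j-1<R$, it avoids their channels. By the pigeonhole principle, some $K_j$ members share a channel, and we take these as $A_j$.

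Let $\pi(i)$ be the channel of $A_i$. The copy of $\Gamma$ for this branch and this $\pi$ receives exactly its original backgrounds. The NE thus restricts to an NE of $\Gamma$, a contradiction.
\end{proof}

The next lemma provides users that are never indifferent. A set of such users with the same neighbors must make the same choice.

\begin{lemma}\label{lem:threshold}
Consider a user of any type with $d$ neighbors, where the user and all its neighbors have list $\{1,2\}$. For every integer $0\le\theta\le d+1$ there are backgrounds with the following effect. The user strictly prefers channel $1$ if fewer than $\theta$ neighbors use it, and strictly prefers channel $2$ otherwise.
\end{lemma}

\begin{proof}
Choose $\lambda$ with $N_1,N_2\ge d+1$, and use the backgrounds $N_1-\theta$ and $N_2-(d+1-\theta)$. If $x$ neighbors use channel $1$, the two loads are $N_1+(x-\theta)$ and $N_2-1-(x-\theta)$. Now apply (\ref{eq:cut}).
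\end{proof}

\subsection{Existence of Common Slopes}

\begin{definition}[Relays]
Let $r\ne s$, and let $p,q\ge1$ be integers. A \emph{$(p,q)$-relay from $r$ to $s$} consists of a type $g\in\mathcal{T}$ and backgrounds $m,n$ with
\[
g_r(m)>g_s(n),\qquad g_r(m+p)<g_s(n+q).
\]
Let $\gamma_{rs}$ be the supremum of $q/p$ over all such relays.
\end{definition}

To use a relay, give a user this type, these backgrounds and the list $\{r,s\}$. Give it $p$ \emph{predecessors} that cannot use $s$ and $q$ \emph{successors} that cannot use $r$. It strictly prefers $r$ if no predecessor uses $r$, and strictly prefers $s$ if all of them do. Both statements hold whatever the successors choose.

For any type and small $\lambda$, the backgrounds $m=0$, $n=n^*$ give a relay with $p=N_r$ and $q=N_s-1-n^*$. Hence
\begin{equation}\label{eq:gammalower}
\gamma_{rs}\ge\frac{N_s(\lambda)-1-n^*}{N_r(\lambda)}>0 .
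\end{equation}

\begin{lemma}\label{lem:triangle}
If $\mathcal{T}$ guarantees an NE, then $\gamma_{rs}\gamma_{st}\gamma_{tr}\le1$ for all distinct channels $r,s,t$.
\end{lemma}

\begin{proof}
Suppose not, and name the channels $1,2,3$. For $j=1,2,3$, choose a $(p_j,q_j)$-relay from $j$ to $j+1$ modulo $3$, such that $\rho=\prod_jq_j/p_j>1$. Fix $g\in\mathcal{T}$, and choose positive integers $K$, $n$ and $P$, in this order, with
\begin{gather*}
g_1(K)<g_2(1),\qquad g_2(K)<g_1(1),\\
g_2(n)<g_1(K),\qquad g_1(P)<g_2(n+K).
\end{gather*}

We arrange independent sets of users in the cyclic order
\[
Z,\ A_1,\ A_2,\ V_1,\dots,V_{3h+2},\ Y,
\]
with edges only between consecutive layers. A layer has \emph{degrees} $(p,q)$ if each member has $p$ neighbors in the preceding layer and $q$ in the following one.
\begin{itemize}
\item $Z$ consists of $K$ users of type $g$ with list $\{1,2\}$.
\item $A_1$ and $A_2$ have type $g$, list $\{1,2\}$, no background, and degrees $(K,1)$.
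\item The layers $V_i$ use the relays $2\to3$, $3\to1$, $1\to2$ in rotation, with the corresponding degrees $(p_j,q_j)$. The last one uses $3\to1$.
\item $Y$ has type $g$, list $\{1,2\}$, background $n$ on channel $2$ only, and degrees $(P,K)$.
\end{itemize}
In particular, $Z$ is completely joined to $A_1$ and $Y$. Counting edges determines the remaining sizes from $|A_1|$, and gives
\[
|Y|=|A_1|\,\frac{q_2q_3}{KPp_2p_3}\,\rho^h .
\]
Choose $h$ so that $|Y|>|A_1|$. Then choose $|A_1|$ so that all layers other than $Z$ have integer sizes exceeding $K$, $P$ and every $p_j,q_j$. Simple bipartite graphs with the required degrees then exist. Finally, apply Lemma~\ref{lem:threshold} to the members of $Z$ with $\theta=|Y|$.

In an NE, all members of $Z$ use the same channel. Suppose it is $1$. Then $A_1$ uses $2$ and $A_2$ uses $1$. Each relay layer in turn uses its first channel, so the last uses $3$. Members of $Y$ then have load at most $K$ on channel $1$ and at least $n$ on channel $2$, so they use $1$. This makes $Z$ strictly prefer $2$.

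Suppose instead that $Z$ uses $2$. Then $A_2$ uses $2$, and each relay layer uses its second channel, so the last uses $1$. Members of $Y$ have load at least $P$ on channel $1$ and at most $n+K$ on channel $2$, so they use $2$. At most $|A_1|<\theta$ neighbors of $Z$ use channel $1$, so $Z$ strictly prefers $1$.

This extended game has no NE, and Lemma~\ref{lem:anchor} gives a contradiction.
\end{proof}

\begin{lemma}\label{lem:slopes}
If $\mathcal{T}$ guarantees an NE, there are slopes $a_r>0$ for which no circuit of length $2$ has positive gain. Moreover, each $g\in\mathcal{T}$ has a constant $C_0$ with
\begin{equation}\label{eq:bounded}
g_s(n)\ge g_r(m)\ \Longrightarrow\ a_sn\le a_rm+C_0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $R\ge3$, Lemma~\ref{lem:triangle} and (\ref{eq:gammalower}) show that every $\gamma_{rs}$ is finite. Fix a type. By (\ref{eq:gammalower}), all ratios $N_s/N_r$ stay bounded as $\lambda\to0$. Along a suitable sequence, $N_1/N_r$ therefore tends to some $a_r\in(0,\infty)$ for each $r$, and $\gamma_{rs}\ge a_r/a_s$. These lower bounds multiply to $1$ around every triangle, so Lemma~\ref{lem:triangle} forces
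\[
\gamma_{rs}=a_r/a_s\qquad(r\ne s).
\]

Now suppose that a circuit of some type $g$, on channels $c_1=r$ and $c_2=s$, has positive gain. By symmetry we may assume $q=n_2-m_2>0$. Put $p=m_1-n_1$. If $p\le0$, then
\[
g_r(m_1)\ge g_r(n_1)>g_s(m_2)\ge g_s(n_2),
\]
contrary to the definition of a circuit. So $p>0$, and the backgrounds $n_1,m_2$ give a $(p,q)$-relay from $r$ to $s$. The gain is $a_sq-a_rp>0$, so $q/p>\gamma_{rs}$, a contradiction.

Finally, let $g_s(n)\ge g_r(m)$. The case $r=s$ of (\ref{eq:bounded}) is trivial. For $r\ne s$, the inequalities $g_s(n)>g_r(m+1)$ and $g_r(0)>g_s(n^*)$ form a circuit. Its gain $a_s(n-n^*)-a_r(m+1)$ is not positive, which gives (\ref{eq:bounded}).
\end{proof}

\subsection{Existence of Intercepts}

Circuits of length $2$ do not settle the matter, as Appendix~\ref{app:four} shows. Longer circuits need a different construction, since a user must be led through three or more channels and can no longer be controlled by one binary signal.

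\begin{lemma}\label{lem:circuit}
Let $g$ be a type that satisfies (\ref{eq:bounded}) for slopes $a_r>0$. If $g$ has a circuit of length at least $3$ with positive gain, then some extended game in which all users have type $g$ has no NE.
\end{lemma}

We prove this lemma in Appendix~\ref{app:circuit}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the slopes of Lemma~\ref{lem:slopes}. By that lemma and Lemmas~\ref{lem:anchor} and~\ref{lem:circuit}, no circuit of any type has positive gain. Fix $g\in\mathcal{T}$, and for $r\ne s$ put
\[
\ell_{rs}=\sup\{a_sn-a_rm:\ g_s(n)>g_r(m)\}.
\]
The set is nonempty, and it is bounded above by (\ref{eq:bounded}).

Regard $\ell_{rs}$ as the length of an arc from $r$ to $s$. The length of a directed cycle is a supremum of gains of circuits, so it is at most $0$. Hence there is a longest walk starting at $r$, where the empty walk is allowed. Let $b^g_r$ be its length. Then $b^g_r\ge\ell_{rs}+b^g_s$, which gives (\ref{eq:index}) for $r\ne s$. For $r=s$, (\ref{eq:index}) follows from monotonicity.
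\end{proof}

\begin{corollary}\label{cor:generic}
Let $R\ge3$. Suppose that for some type in a catalogue $\mathcal{T}$, the limits $\lim_{\lambda\to0}N_1(\lambda)/N_r(\lambda)$, $r\in\mathcal{R}$, exist as real numbers and are linearly independent over $\mathbb{Q}$. Then the following are equivalent: $\mathcal{T}$ guarantees an NE; $\mathcal{T}$ has an affine index; $\mathcal{T}$ guarantees the FIP.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}, equation (\ref{eq:slopes}) and Theorem~\ref{thm:generic}.
\end{proof}

\subsection{Existence of NE on Weighted Graphs}

Now let each undirected edge have a positive real weight. A user's load on a channel is the total weight of its edges to neighbors on that channel.

\begin{theorem}\label{thm:weighted}
Let $R\ge3$. Let $\mathcal{T}$ be a nonempty set of tuples $(g_r)_{r\in\mathcal{R}}$ of continuous, strictly decreasing functions $[0,\infty)\to(0,\infty)$ that tend to zero. The following are equivalent.
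\begin{enumerate}
\item Every weighted SCG over $\mathcal{T}$ has an NE.
\item Every weighted SCG over $\mathcal{T}$ has the FIP.
\item There are slopes $a_r>0$ such that every $g\in\mathcal{T}$ has the form $g_r(x)=f^g(a_rx+b^g_r)$, with $f^g$ non-increasing.
\end{enumerate}
\end{theorem}

\begin{proof}
For 3)$\Rightarrow$2), multiply each edge term in (\ref{eq:potential}) by its weight and argue as in Theorem~\ref{thm:exact}. The implication 2)$\Rightarrow$1) is immediate.

Assume 1). For each $l\ge0$, apply Theorem~\ref{thm:main} to graphs whose weights all equal $2^{-l}$. After rescaling, we obtain slopes and intercepts, with $a_1=1$ and $b^g_1=0$, such that
\begin{equation}\label{eq:real}
g_s(y)>g_r(x)\ \Longrightarrow\ a_sy+b^g_s\le a_rx+b^g_r
\end{equation}
for all nonnegative multiples $x,y$ of $2^{-l}$. These include the integers, so by (\ref{eq:slopes}) the slopes do not depend on $l$. For each $g$, the intercepts are bounded independently of $l$, because $b^g_r-b^g_s\le a_sn^*$.

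Take a limit point of the intercepts, separately for each $g$. Then (\ref{eq:real}) holds for all dyadic $x,y$, and by continuity for all $x,y\ge0$. If $g_s(y)>g_r(x)$, the same is true after a small increase of $y$. The right side of (\ref{eq:real}) is therefore strict, which is equivalent to 3).
\end{proof}

\section{Discussion}\label{sec-discussion}

Theorem~\ref{thm:main} and equation (\ref{eq:slopes}) give a quick necessary test. For example, let all users have $g_1(n)=g_2(n)=1/(n+1)$ and $g_3(n)=1/(n+1)^2$. Then $N_3/N_1\to0$, so some graph has no NE. The theorem is also sensitive to isolated entries of a payoff table. A single circuit of positive gain destroys the guarantee, however regular the rest of the table is.

Theorem~\ref{thm:weighted} settles the case of Shannon rates on weighted graphs with at least three channels. Let each type have the form
\[
g_r(x)=W_r\log\Bigl(1+\frac{P_r}{\nu_r+x}\Bigr),
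\]
with positive bandwidths $W_r$, received powers $P_r$ and noise levels $\nu_r$. Condition 3) gives $g_r(x)=g_s((a_r/a_s)x+\text{const})$ for large $x$. The derivatives of both sides are rational functions, and comparing their poles and residues yields $W_r=W_s$ and $a_rP_r=a_sP_s$. Conversely, these equalities make $g_r(x)$ one decreasing function of $a_r(x+\nu_r)$. An NE is thus guaranteed exactly when each type has the same bandwidth on all channels and the vectors $(P_r)_r$ of different types are proportional.

The results have three limitations. First, for unweighted graphs we do not classify catalogues that have an affine index with rationally dependent slopes but no exact index. Appendix~\ref{app:ties} shows that both outcomes occur there. Second, we do not treat payoffs with flat stretches or with different limits on different channels. Some assumption on the limits is needed, since a third channel that is always worst leaves a two-channel game. Third, our graphs are very large and need not be geometric. More payoffs may guarantee an NE on graphs of small degree or on unit disk graphs.

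\section{Conclusion}\label{sec-conclusion}

We studied SCGs with at least three channels and payoffs that decrease strictly to zero. An NE can be guaranteed on all graphs only if the channels become identical for each user after an affine change of load with common slopes, apart from the ranking of ties. For weighted graphs and continuous payoffs there is no exception for ties, and a guaranteed NE is equivalent to guaranteed convergence of selfish updates.

\appendix

\subsection{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}

Rename the channels of the circuit $1,\dots,k$, counted modulo $k$, where $k\ge3$. No other channel will be used. We have
\begin{equation}\label{eq:circuit}
g_{j+1}(n_{j+1})>g_j(m_j),\qquad \sum_ja_j(n_j-m_j)>0 .
\end{equation}
Write $a_{\max}=\max_ja_j$.

The idea is to lead a large group $E$ of users around the circuit. Their neighbors, called carriers, follow a periodic schedule that is enforced by a clock. Edges act in both directions, so everything that the clock controls also resists it. The positive gain leaves a surplus over each period, and we spread this surplus so that every tick of the clock is strictly profitable.

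\subsubsection{Reduction to groups}

A \emph{design} has finitely many \emph{groups} $P$, each with a list of channels and real constants $h_{P,c}$. Distinct groups have symmetric weights $w_{PQ}\ge0$, and are \emph{adjacent} if $w_{PQ}>0$. There is one distinguished group $E$. Some of the others are \emph{carriers}, and some are \emph{clock groups}. A \emph{port} is a non-clock group adjacent to a clock group. We require the following.
\begin{itemize}
\item $E$ and the carriers have list $\{1,\dots,k\}$. The group $E$ has weight $1$ to each carrier and weight $0$ to all other groups.
\item Clock groups and ports have list $\{1,2\}$. All positive weights between two clock groups have the same value $W$.
\item Each port is adjacent to exactly one clock group and to no other port.
\end{itemize}
Given a probability vector $\xi_Q$ on the list of each group $Q$, the \emph{cost} of channel $c$ to $P\ne E$ is
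\[
C_P(c)=h_{P,c}+a_c\sum_{Q\ne P}w_{PQ}\,\xi_Q(c).
\]

A \emph{solution} assigns to each group $P$ a nonempty subset $S_P$ of its list, subject to the three conditions below. We say that $P$ \emph{avoids} $c$ if $c\notin S_P$. Vectors $\xi_Q$ are \emph{admissible} if each is supported on $S_Q$.
\begin{itemize}
\item[(S1)] For a clock group $P$, the set $S_P$ is a singleton.
\item[(S2)] For $P\ne E$, each $c\in S_P$ minimizes $C_P$ over the list of $P$ for some admissible vectors.
\item[(S3)] Each $c\in S_E$ is a best channel in $\{1,\dots,k\}$ for a user of type $g$ that has one neighbor for each carrier $\beta$, placed on some channel of $S_\beta$.
\end{itemize}

\begin{lemma}\label{lem:design}
If a design has no solution, then some extended game in which all users have type $g$ has no NE.
\end{lemma}

\begin{proof}
Put $\kappa_P=\sqrt W$ for a clock group. For a port with weight $w$ to its clock group, put $\kappa_P=w/\sqrt W$. For the other groups $P\ne E$, take $\kappa_P$ so large that $w_{PQ}\le\kappa_P\kappa_Q$ for all $P,Q\ne E$. Equality holds whenever $P$ is a clock group adjacent to $Q$.

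For a large integer $T$, replace each $P\ne E$ by an independent set of $\lceil\kappa_PT\rceil$ users with the list of $P$. Join members of $P$ and $Q$ independently with probability $w_{PQ}/(\kappa_P\kappa_Q)$. By the Chernoff and union bounds, we can fix an outcome in which every member of $P$ has $(w_{PQ}+o(1))T/\kappa_P$ neighbors in $Q$, uniformly as $T\to\infty$.

Replace $E$ by $T^2$ users with list $\{1,\dots,k\}$ and no background. Join each of them to exactly one member of each carrier, distributing these edges as evenly as possible. The degree estimate above then also holds for $Q=E$.

Consider a non-clock group $P\ne E$. Adding one constant to all $h_{P,c}$ changes no comparison, so assume they are nonnegative. Give each member the backgrounds $\lfloor h_{P,c}T/(a_c\kappa_P)\rfloor$. Its load on $c$, multiplied by $a_c$, is then
\[
(T/\kappa_P)\,(C_P(c)+o(1)),
\]
where $\xi_Q$ is the distribution of channels among its own neighbors in $Q$. By (\ref{eq:bounded}), each of its best responses minimizes $C_P$ up to $o(1)$.

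The members of a clock group $P$ all have the same neighbors, say $d$ of them, and these have list $\{1,2\}$. If $x$ of them use channel $1$, the two costs are, up to $o(1)$,
\[
h_{P,1}+a_1\kappa_Px/T\quad\text{and}\quad h_{P,2}+a_2\kappa_P(d-x)/T .
\]
The first expression is smaller exactly when $x$ is below a threshold. Implement that threshold by Lemma~\ref{lem:threshold}. All members then have the same unique best response, and it minimizes $C_P$ up to $o(1)$.

Suppose these games have an NE for every large $T$. Let $S_P$ be the set of channels used by members of $P$, and pass to a subsequence on which all these sets are constant. Conditions (S1) and (S3) hold directly. For (S2), choose a member of $P$ on channel $c$ for each $T$, and take a limit point of its vectors $\xi_Q$. This gives a solution, a contradiction.
\end{proof}

It remains to build a design with no solution. In what follows, statements about costs in a solution are meant for all admissible vectors.

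\subsubsection{Switches, wires and links}

A \emph{switch} of \emph{shape} $(r,s)$ is a group with list $\{r,s\}$, where $r$ is called off and $s$ is called on. In a solution, the switch \emph{is on} if $S_P=\{s\}$ and \emph{is off} if $S_P=\{r\}$. Write $x_P=\xi_P(s)$, and call $C_P(r)-C_P(s)$ the \emph{drive} of $P$. By (S2), a switch with positive drive is on, and one with negative drive is off. Clock groups will have shape $(1,2)$, and we use the same symbol for a clock group and for its state, $0$ or $1$.

Let $P$ and $Q$ have shapes $(r,s)$ and $(s,t)$. Up to additive constants, a weight $w$ between them adds $Jx_Q$ to the drive of $P$ and $Jx_P$ to the drive of $Q$. Here $J=wa_s$ if $t\ne r$, and $J=w(a_r+a_s)$ if $t=r$. We call this a \emph{coupling of strength} $J$. We omit such additive constants from now on, since the $h_{P,c}$ can cancel them.

A \emph{chain} from a clock group $u$ consists of four new switches $y_1,\dots,y_4$. Each is coupled to the preceding one, with $y_0=u$. Their shapes are
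\[
(2,1),\ (1,t),\ (t,c),\ (c,o),\qquad t\notin\{1,c\}.
\]
Since $k\ge3$, the last shape $(c,o)$ can be chosen freely. Write $x_i$ for $x_{y_i}$. The end $y_4$ is attached in one of two ways.
\begin{itemize}
\item \emph{To a switch $P$.} Couple $y_4$ to $P$, or to $P$ with the names on and off exchanged. This adds $\pm Jx_4$ to the drive of $P$ and $\pm Jx_P$ to the drive of $y_4$. If $P$ is a clock group, we give $y_4$ the list $\{1,2\}$.
\item \emph{To a carrier $\beta$.} Join $y_4$ to $\beta$ with weight $\rho/a_c$, and put $\rho'=\rho a_o/a_c$. This subtracts $\rho x_4$ from $C_\beta(c)$ and adds $\rho'x_4$ to $C_\beta(o)$. It adds $\rho\xi_\beta(c)-\rho'\xi_\beta(o)$ to the drive of $y_4$. We say that the chain \emph{rewards} $c$ by $\rho$, with \emph{spare channel} $o$.
\end{itemize}
In both cases we call the term added to the drive of $y_4$ the \emph{end term}. A chain is on, or off, if all four of its switches are. We use two kinds of chains.

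A \emph{wire} copies the state of $u$. Let $J$ be the length of the range of its end term. Couple $y_{i-1}$ to $y_i$ with strength $(6-i)J$. Choose the constants so that the drive of $y_i$ is
\[
(6-i)J\,(x_{i-1}-\tfrac12)
\]
plus a term of absolute value at most $(5-i)J/2$. In any solution, the switches $y_1,\dots,y_4$ then take the state of $u$, one after another. The wire adds $5Ju$ to the drive of $u$.

A \emph{link} of \emph{strength} $J$ has all four couplings equal to $J$. Let $z$ be its end term divided by $J$, shifted so that its largest possible value is $1$. For a link to a carrier,
\begin{equation}\label{eq:z}
z=1-\frac{\rho\,(1-\xi_\beta(c))+\rho'\xi_\beta(o)}{J}.
\end{equation}
A link also has a \emph{control} $\varepsilon$, which is a constant plus a signed sum of clock states. Let $\eta>0$ be small, to be fixed later. For each clock state in $\varepsilon$, attach a wire from that clock group to each $y_i$, with end coupling $\pm\eta$. We can then choose the constants so that, in any solution, the drive of $y_i$ is
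\[
J(x_{i-1}+x_{i+1}-1)+\eta\varepsilon,\qquad x_0=u,\quad x_5=z .
\]
Links obey two rules.
\begin{itemize}
\item[(L1)] If $\varepsilon<0$, and either $u=0$ or $z\le0$, the link is off.
\item[(L2)] If $\varepsilon>0$, and either $z=1$ or both $u=1$ and $z\ge0$, the link is on.
\end{itemize}
For (L1), the drive of $y_i$ is negative once one of $x_{i-1},x_{i+1}$ is at most $0$, because the other is at most $1$. Apply this along the chain from the appropriate end. For (L2), the drive is positive once one of them is $1$ and the other is nonnegative, and we proceed in the same way.

\subsubsection{The schedule}

Let $\mu$ be the largest of the loads $m_j,n_j$. Choose an integer $B>\mu$ with
\begin{equation}\label{eq:block}
g_c(B)<g_{c'}(\mu+1)\quad\text{for all }c,c' .
\end{equation}
We use $kB$ carriers, each with a scheduled channel. At the start of \emph{stage} $j$, there are $n_j$ carriers on channel $j$, there are $2B-n_j$ on channel $j+1$, and there are $B$ on each other channel. The stage moves one carrier at a time, in three parts.
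\begin{itemize}
\item[(a)] Move carriers between $j$ and $j+1$, all in one direction, until $m_j$ are on $j$.
\item[(b)] Move carriers from $j+1$ to $j+2$ until $n_{j+1}$ are on $j+1$.
\item[(c)] Move carriers from $j+2$ to $j$ until $B$ are on $j$.
\end{itemize}
This leaves $2B-n_{j+1}$ carriers on $j+2$, so stage $j+1$ can begin. After $k$ stages, the starting arrangement is restored up to a permutation of the carriers. Repeat these stages, with the roles permuted accordingly, until every carrier is back on its starting channel.

Insert a pause after each move. We obtain a cyclic sequence of steps $t\in\mathbb{Z}_L$, with $L\ge6$ even, in which odd steps are moves and even steps are pauses. Let $\pi_t(\beta)$ be the scheduled channel of $\beta$ after step $t$. For odd $t$, let $\beta_t$ be the mover, $s_t$ its source and $d_t$ its destination. Fix a channel $o_t\notin\{s_t,d_t\}$.

A move in part (a) of stage $j$ is an \emph{arrival} if $d_t=j$, and a \emph{departure} if $s_t=j$. Put $\delta_t=a_j$ for a departure, $\delta_t=-a_j$ for an arrival, and $\delta_t=0$ for every other step. Stage $j$ contributes $a_j(n_j-m_j)$ to $\sum_t\delta_t$. By (\ref{eq:circuit}),
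\[
\bar\delta=\frac1L\sum_t\delta_t>0 .
\]

\begin{lemma}\label{lem:response}
Let $t$ be a move in stage $j$. Suppose a solution has $S_\beta=\{\pi_t(\beta)\}$ for all carriers $\beta\ne\beta_t$.
\begin{enumerate}
\item In part (a), $S_E=\{j\}$.
\item In part (b), $E$ avoids $d_t$.
\item In part (c), $E$ avoids $s_t$. If $\beta_t$ avoids $j+1$, then $E$ also avoids $d_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the loads in (S3), with the mover on any channel. In part (a), channel $j$ has load at most $\mu+1$ and all others have load at least $B$. In part (b), channel $j$ has load at most $\mu+1$ and $d_t=j+2$ has load at least $B$. In part (c), channel $j+1$ has load at most $\mu+1$ and $s_t=j+2$ has load at least $B$. In each case, apply (\ref{eq:block}).

If in part (c) the mover avoids $j+1$, that channel has load exactly $n_{j+1}$, while $d_t=j$ has load at least $m_j$. Now apply (\ref{eq:circuit}).
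\end{proof}

\subsubsection{The design}

Take clock groups $u_t$, $t\in\mathbb{Z}_L$. Put weight $W$ between every two of them that are not cyclically consecutive. Let $H=2a_{\max}+2$, and add the following chains.
\begin{itemize}
\item \emph{Hold links.} For each step $t$ and each carrier $\beta$ not moved in that step, add a link from $u_t$ to $\beta$. It rewards $\pi_t(\beta)$ by $\rho=H$ and has control $u_{t-1}+u_t-\frac12$. Its strength is $\rho+\rho'$, so $z\ge0$ always. Its spare channel is $o_{t-1}$ if $\beta$ moved in step $t-1$, and otherwise any channel other than $\pi_t(\beta)$.
\item \emph{Bias wires.} For each move $t$, add two wires from $u_t$ to $\beta_t$. They reward $s_t$ by $\eta$ and $d_t$ by $2\eta$, both with spare channel $o_t$.
\item \emph{Work links.} For each move $t$ in part (a) of a stage $j$, add a link from $u_t$ to $\beta_t$. It rewards $j$ by $a_j$, and has strength $a_j$ and spare channel $o_t$. Its control is $u_t-\frac12$ for an arrival and $u_{t-1}-\frac12$ for a departure.
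\item \emph{Transfer links.} For each $t$, add a link of strength $F_t$ from $u_t$ to $u_{t+1}$. Its end adds $-F_tx_4$ to the drive of $u_{t+1}$, so $z=1-u_{t+1}$. Its control is $u_{t-1}-u_{t+1}+\frac12(-1)^t$.
\end{itemize}
The ports are the first switches of all chains and the last switches of the transfer links. The requirements on a design are therefore met.

Choose the constants of each carrier $\beta$ so that $C_\beta(c)$ equals $a_c\xi_E(c)$ plus the terms $-\rho x_4$ and $\rho'x_4$ that its chains contribute on $c$. Choose those of $u_t$ so that, in any solution, its drive is
\begin{multline}\label{eq:drive}
\theta_t+\sum_{\text{links from }u_t}Jx_1-F_{t-1}x^{(t-1)}_4+\omega_tu_t\\
-W(a_1+a_2)\sum_{t'\notin\{t-1,t,t+1\}}u_{t'} .
\end{multline}
Here $x_4^{(t-1)}$ belongs to the transfer link from $u_{t-1}$. The term $\omega_tu_t$ collects all wires from $u_t$, and $\omega_t$ is a fixed nonnegative multiple of $\eta$.

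Let $H_t$ be the total strength of the hold links from $u_t$, and write $\delta_t^{\pm}=\max(\pm\delta_t,0)$. We fix the parameters in the following order.
\begin{enumerate}
\item Put $\theta_t=-H_t-\delta_t^--\bar\delta/2$.
\item Choose the $F_t$ so that $\delta_t+F_t-F_{t-1}=\bar\delta$ for all $t$. This is possible because the numbers $\bar\delta-\delta_t$ sum to zero. Add a common constant so that $F_t>-\theta_t>0$ for all $t$.
\item Choose $0<\eta<1$ so that $\omega_t<\bar\delta/2$ for all $t$.
\item Choose $W$ so that (\ref{eq:drive}) is negative whenever its last sum is nonzero.
\end{enumerate}

\subsubsection{The design has no solution}

Suppose there is a solution, and let $U=\{t:u_t=1\}$. By the choice of $W$, any two elements of $U$ are consecutive. Since $L\ge6$, the set $U$ is empty, a singleton, or a pair $\{t,t+1\}$.

By (L1), a link from $u_t$ to a carrier is off unless $u_t$ or $u_{t-1}$ is on. The bias wires from $u_t$, and the work link of an arrival $t$, are off unless $u_t$ is on.

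\begin{lemma}\label{lem:position}
If $U=\{t\}$, then $S_\beta=\{\pi_t(\beta)\}$ for every carrier $\beta$.
\end{lemma}

\begin{proof}
Only chains from $u_t$ and $u_{t+1}$ can contribute to a carrier's costs.

First let $\beta$ be a carrier not moved in step $t$. Its hold link from $u_t$ is on by (L2). A contributing chain from $u_{t+1}$ is a hold link or the work link of a departure, and in both cases it rewards $\pi_t(\beta)$. This channel thus costs at most $a_{\max}-H<0$, while every other channel has nonnegative cost. So $S_\beta=\{\pi_t(\beta)\}$.

Now let $t$ be a move in stage $j$, and consider $\beta_t$. Lemma~\ref{lem:response} applies. The contributing chains are the two bias wires, the work link if there is one, and the hold link from $u_{t+1}$. Each rewards $s_t$ or $d_t$ and has spare channel $o_t$. Channels outside $\{s_t,d_t\}$ therefore have nonnegative cost. The group $E$ avoids at least one of $s_t,d_t$, and that channel costs at most $-\eta$. Hence $S_{\beta_t}\subseteq\{s_t,d_t\}$.

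To finish, we show that
\begin{equation}\label{eq:mover}
C_{\beta_t}(d_t)\le-2\eta\quad\text{and}\quad C_{\beta_t}(s_t)\ge-\eta .
\end{equation}
\begin{itemize}
\item In parts (b) and (c), $E$ avoids $d_t$. For (c) this uses $j+1\notin\{s_t,d_t\}$. Only a bias wire rewards $s_t$, so (\ref{eq:mover}) holds.
\item For an arrival, the mover avoids $o_t$, so the work link has $z\ge0$ by (\ref{eq:z}). It is on by (L2). Thus $C_{\beta_t}(d_t)\le a_j-a_j-2\eta$, and again only a bias wire rewards $s_t$.
\item For a departure, $S_E=\{s_t\}$. Whatever the state of the work link, $C_{\beta_t}(s_t)\ge a_j-a_j-\eta$ and $C_{\beta_t}(d_t)\le-2\eta$.
\end{itemize}
It follows that $S_{\beta_t}=\{d_t\}$.
\end{proof}

We now exclude the three forms of $U$.

Case 1: $U=\{t-1\}$. By Lemma~\ref{lem:position}, every carrier $\beta$ uses only $\pi_{t-1}(\beta)$. All hold links from $u_t$ then have $z=1$ and positive control. So does the transfer link from $u_t$, and so does the work link if $t$ is a departure. These links are on by (L2). The drive of $u_t$ is therefore at least
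\[
\theta_t+H_t+\delta_t^++F_t-F_{t-1}=\bar\delta/2>0,
\]
which contradicts $u_t=0$.

Case 2: $U=\{t,t+1\}$. The transfer link from $u_t$ has $z=0$ and negative control, so it is off.

If $t$ is a departure, its work link is off as well. To see this, note that the hold link from $u_{t+1}$ to $\beta_t$ is on. Any contributing link from $u_{t+2}$ to $\beta_t$ also rewards $d_t$. So no contributing chain has $d_t$ as its spare channel, and only chains from $u_t$ reward $s_t$. Hence
\[
C_{\beta_t}(d_t)\le a_{\max}-H<-a_{\max}-\eta\le C_{\beta_t}(s_t).
\]
Thus $\beta_t$ avoids $s_t$. The work link then has $z\le0$ and negative control, and (L1) applies.

For every kind of step $t$, the drive of $u_t$ is therefore at most
\[
\theta_t+H_t+\delta_t^-+\omega_t=\omega_t-\bar\delta/2<0,
\]
which contradicts $u_t=1$.

Case 3: $U=\emptyset$. Take an even $t$. The transfer link from $u_t$ has control $\frac12$ and $z=1$, so it is on. The transfer link from $u_{t-1}$ has control $-\frac12$ and $u_{t-1}=0$, so it is off. The drive of $u_t$ is at least $\theta_t+F_t>0$, which contradicts $u_t=0$.

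The design has no solution, and Lemma~\ref{lem:design} completes the proof of Lemma~\ref{lem:circuit}.\hfill$\square$

\subsection{Counterexamples on Tie-Breaking}\label{app:ties}

Both examples have three channels and a single type that strictly prefers any smaller load to any larger one. Both therefore have an affine index with slopes $(1,1,1)$. Neither has an exact index, because the order of channels $1$ and $2$ at equal loads depends on the load.

\begin{example}[An exact index is not necessary]
At equal loads, rank the channels $1,2,3$, best first, if the load is odd, and $2,1,3$ if it is even. The intercepts $(0,0,\frac12)$ give an affine index. Every improvement step into or out of channel $3$ strictly decreases the corresponding $\Phi$. An improvement cycle would therefore take place among the users on channels $1$ and $2$. This is impossible, since every two-channel SCG has the FIP \cite[Theorem~1]{Ahmad2010}.
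\end{example}

\begin{example}[An affine index is not sufficient]
At equal loads, rank the channels $1,2,3$ if the load is odd, and $3,2,1$ if it is even. Take six users, joined by an edge $uv$ and two paths $v\,x\,y\,u$ and $v\,x'\,y'\,u$. Their lists and backgrounds are as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
user & list & backgrounds on $1,2,3$\\
\hline
$v$ & $\{1,2\}$ & $1,0,0$\\
$x,x'$ & $\{2,3\}$ & $0,1,1$\\
$y,y'$ & $\{1,3\}$ & $0,0,0$\\
$u$ & $\{1,2\}$ & $0,1,0$\\
\hline
\end{tabular}
\end{center}
Suppose $v$ uses $2$ in an NE. Then $x,x'$ use $3$, so $y,y'$ use $1$, so $u$ uses $2$. Now $v$ has load $1$ on both its channels and prefers $1$. Suppose $v$ uses $1$. Then $x,x'$ use $2$, so $y,y'$ use $3$, so $u$ uses $1$. Now $v$ has load $2$ on both its channels and prefers $2$. There is no NE, and by Lemma~\ref{lem:anchor} some SCG with this single type has none.
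\end{example}

\subsection{Counterexample for 4 Channels}\label{app:four}

This example shows that the guarantee cannot be checked three channels at a time.

\begin{example}
Repeat the word
\[
1\ 3\ \ 2\ 1\ 4\ 3\ \ 2\ 1\ 4\ 3\ \ 2\ 1\ 4\ 3
\]
forever, and let $g_r(n)$ be the reciprocal of the position of the $(n+1)$th occurrence of $r$. With slopes $(3,4,3,4)$, any three of the channels have an exact index. The intercepts are given below, and it suffices to check one period.
\begin{center}
\begin{tabular}{|c|c|}
\hline
channels & intercepts\\
\hline
$1,2,3$ & $0,\ 0.6,\ 0.3$\\
$1,2,4$ & $0,\ 0.5,\ 3.5$\\
$1,3,4$ & $0,\ 2.6,\ 3.3$\\
$2,3,4$ & $0.3,\ 0,\ 0.6$\\
\hline
\end{tabular}
\end{center}
So the FIP holds on every graph if any one channel is removed.

By (\ref{eq:slopes}), an index for all four channels can be scaled to have the same slopes. The comparisons $g_1(1)>g_4(0)$, $g_2(2)>g_1(3)$, $g_3(0)>g_2(0)$ and $g_4(2)>g_3(3)$ would then give
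\begin{gather*}
3+b_1\le b_4,\qquad 8+b_2\le 9+b_1,\\
b_3\le b_2,\qquad 8+b_4\le 9+b_3 .
\end{gather*}
Their sum is $19\le18$. No affine index exists, so by Theorem~\ref{thm:main} some graph has no NE when all four channels are available.
\end{example}

\begin{thebibliography}{99}

\bibitem{Ahmad2010} S. Ahmad, C. Tekin, M. Liu, R. Southwell, and J. Huang, ``Spectrum sharing as spatial congestion games,'' arXiv:1011.5384, 2010.

\bibitem{Liu2009} M. Liu, S. H. A. Ahmad, and Y. Wu, ``Congestion games with resource reuse and applications in spectrum sharing,'' in \emph{Proc. GameNets}, 2009; arXiv:0910.4214.

\bibitem{Bilo2011} V. Bil\`o, A. Fanelli, M. Flammini, and L. Moscardelli, ``Graphical congestion games,'' \emph{Algorithmica}, vol. 61, 2011.

\bibitem{Tekin2012} C. Tekin, M. Liu, R. Southwell, J. Huang, and S. H. A. Ahmad, ``Atomic congestion games on graphs and their applications in networking,'' \emph{IEEE/ACM Trans. Networking}, vol. 20, no. 5, 2012.

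\bibitem{HK2012} T. Harks and M. Klimm, ``On the existence of pure Nash equilibria in weighted congestion games,'' \emph{Math. Oper. Res.}, vol. 37, no. 3, pp. 419--436, 2012.

\bibitem{GK2013} M. Gairing and M. Klimm, ``Congestion games with player-specific costs revisited,'' in \emph{Proc. SAGT}, 2013.

\bibitem{GMW2014} R. Gopalakrishnan, J. R. Marden, and A. Wierman, ``Potential games are necessary to ensure pure Nash equilibria in cost sharing games,'' \emph{Math. Oper. Res.}, vol. 39, no. 4, 2014.

\bibitem{HKM2021} T. Harks, M. Klimm, and J. Matuschke, ``Pure Nash equilibria in resource graph games,'' \emph{J. Artif. Intell. Res.}, vol. 72, pp. 185--213, 2021.

\bibitem{SY1991} A. A. Sch\"affer and M. Yannakakis, ``Simple local search problems that are hard to solve,'' \emph{SIAM J. Comput.}, vol. 20, no. 1, 1991.

\bibitem{Fotakis2020} D. Fotakis, V. Kandiros, T. Lianeas, N. Mouzakis, P. Patsilinakos, and S. Skoulakis, ``Node-max-cut and the complexity of equilibrium in linear weighted congestion games,'' in \emph{Proc. ICALP}, 2020.

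\bibitem{Descartes1954} B. Descartes, ``Solution to advanced problem no. 4526,'' \emph{Amer. Math. Monthly}, vol. 61, 1954.

\bibitem{Rochet1987} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econ.}, vol. 16, 1987.

\bibitem{Rosenthal1973} R. W. Rosenthal, ``A class of games possessing pure-strategy Nash equilibria,'' \emph{Int. J. Game Theory}, vol. 2, pp. 65--67, 1973.

\bibitem{Milchtaich1996} I. Milchtaich, ``Congestion games with player-specific payoff functions,'' \emph{Games Econ. Behav.}, vol. 13, 1996.

\bibitem{Southwell2012} R. Southwell, J. Huang, and B. Shou, ``Congestion games on weighted directed graphs, with applications to spectrum sharing,'' arXiv:1206.0430, 2012.

\bibitem{Mavronicolas2007} M. Mavronicolas, I. Milchtaich, B. Monien, and K. Tiemann, ``Congestion games with player-specific constants,'' in \emph{Proc. MFCS}, 2007.

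\end{thebibliography}

\end{document}
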